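\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\qmod}{\mathcal{M}}
\newcommand{\ideal}{\mathcal{I}}
\newcommand{\Uset}{\mathcal{J}_{\mathrm{u}}}
\newcommand{\Q}{\widehat{\mathcal{Q}}}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
\large\bf Order-$2$ SOS Relaxations for One-Layer ReLU Networks\\
with a Matching Input-Sharing Graph:\\
A Counterexample and a Short Proof of a Corrected Theorem
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\footnotesize
\noindent{\bf Abstract:}
Azuma, Kim, and Yamashita state that the order-$2$ block-sparse SOS relaxation of one-layer ReLU verification is tight when the input-sharing graph is a matching of regular rank-one edges and the objective satisfies a compatibility condition. We show that this statement is false, so it has no proof in its original form. A network with three inputs and two units meets all the hypotheses and has a positive gap at every relaxation order. We then correct the statement by adjoining one Boolean activation variable to each undecided unit with a positive objective coefficient. The resulting relaxation has the same block decomposition and is tight at order $2$ under the original hypotheses, and even without edge regularity. The proof consists of Farkas' lemma, one polynomial identity, and the fact that a concave function lies above its chord.

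\medskip
\noindent{\bf Keywords:} ReLU network verification; sums of squares; finite convergence; input-sharing graph.\\
\noindent{\bf Mathematics Subject Classification:} 90C22; 90C23; 90C26; 68T07.
\par}

\section{Introduction}\label{sec:intro}

A verifier based on convex relaxation may fail to certify a safe network because its bound is too large. It is therefore useful to know classes of networks on which a given relaxation loses nothing. We study this question for the one-layer problem
\begin{equation}\label{eq:problem}
\gamma^*:=\max\{c^\top y\mid u\in\mathcal U,\ v=Wu+b,\ x=\relu(v),\ y=Ax+a\},
\end{equation}
where $\mathcal U=\{u\in\R^{n_0}\mid \underline u\le u\le\bar u\}$ is a nonempty box and $\relu(v)_j=\max\{v_j,0\}$.

Writing each ReLU as a complementarity condition leads to semidefinite relaxations \cite{RSL} and to sums-of-squares (SOS) hierarchies \cite{Lasserre,NP}. Azuma, Kim, and Yamashita \cite{AKY1} gave tightness conditions for a semidefinite relaxation in the cases of a single neuron, an ellipsoidal input set, and a box with a diagonal weight matrix. In \cite{AKY2} they introduced the input-sharing graph. Their main theorem \cite[Theorem~5.13]{AKY2}, recalled below as Claim~\ref{claim}, asserts order-$2$ tightness when this graph is a matching of regular rank-one edges and the objective satisfies a reduced-objective condition. The argument describes the convex hull of an edge block, decomposes valid inequalities into one-unit inequalities, and refers to \cite{AKY1} for certificates of the latter.

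We set out to shorten this argument. However, the required one-unit certificates need not exist, and the theorem itself fails. We therefore do not prove it as stated. We disprove it, and prove its conclusion for a slightly larger relaxation. Our contributions are the following.
\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item We give a regular rank-one edge on which the relaxation of \cite{AKY2} is not tight at any order (Theorem~\ref{thm:gap}).
\item We show that one activation variable supplies the missing one-unit certificate through an explicit identity (Lemma~\ref{lem:one}).
\item We replace the convex-hull analysis of an edge by a chord inequality (Lemma~\ref{lem:split}). This gives order-$2$ tightness of the enlarged relaxation for every instance covered by the original statement, and for others (Theorem~\ref{thm:main}).
\end{enumerate}

Several ideas come from earlier work. The component decomposition and the use of the two endpoints of the shared scalar are due to \cite{AKY2}. Our chord inequality is a dual counterpart of their endpoint-slice theorem, and underestimating a concave function by its chord is classical \cite{FS}. Binary activation variables are standard in mixed-integer formulations, where Anderson et al.~\cite{AHMTV} describe the exact hull of one unit over a box. Chen et al.~\cite{CLMP} use such variables in SOS relaxations for Lipschitz constants. Our identity is the case distinction of lift-and-project \cite{BCC}, written with square multipliers. For other examples without finite convergence, see Nie~\cite{Nie}. The device of extrapolating a multiplier to a point outside the feasible set goes back to Stengle~\cite{Stengle}.

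Section~\ref{sec:prelim} fixes notation and recalls the claim. Section~\ref{sec:gap} disproves it. Section~\ref{sec:main}, which does not depend on Section~\ref{sec:gap}, proves the corrected theorem. Section~\ref{sec:conclusion} lists open questions, and Appendix~\ref{app} checks both results on one instance in exact arithmetic.

\section{Problem Formulation, the Input-Sharing Graph, and Block-Sparse Certificates}\label{sec:prelim}

In this section, we recall the setting of \cite[Sections~2--5]{AKY2} with lighter notation.

\subsection{The reduced problem and its component decomposition}

Interval bounds on $v$ identify units for which $x_j=0$ or $x_j=v_j$ throughout $\mathcal U$, and these are substituted out. Let $\Uset$ be the set of remaining, \emph{undecided}, units. We assume $\Uset\neq\emptyset$, since otherwise \eqref{eq:problem} is a linear program over a box. After the substitution, $\gamma-c^\top y$ takes the form
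\[
p_\gamma=\gamma-\eta-\sum_{j\in\Uset}\alpha_jx_j-\delta^\top u
\qquad(\eta,\alpha_j\in\R,\ \delta\in\R^{n_0}).
\]

Let $S_j$ be the support of the row $W_{j:}$. The \emph{input-sharing graph} $H=(\Uset,E)$ joins distinct $i$ and $j$ when $S_i\cap S_j\ne\emptyset$. It is a \emph{matching} when all degrees are at most $1$. For a connected component $C$, put $T_C=\bigcup_{j\in C}S_j$. Coordinates lying in no $S_j$ are added to $T_C$ for one fixed component, so the sets $T_C$ partition $\{1,\dots,n_0\}$.

The block of $C$ has variables $\zeta_C=(u_{T_C},v_C,x_C)$ and generators
\begin{align*}
g_C&=\{u_k-\underline u_k,\ \bar u_k-u_k\mid k\in T_C\}\cup\{x_j,\ x_j-v_j\mid j\in C\},\\
h_C&=\{v_j-W_{j:}u-b_j,\ x_j(x_j-v_j)\mid j\in C\}.
\end{align*}
Its feasible set, objective, and optimal value are
\[
K_C=\{\zeta_C\mid g_C\ge0,\ h_C=0\},\qquad
\Theta_C=-\sum_{j\in C}\alpha_jx_j-\delta_{T_C}^\top u_{T_C},\qquad
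m_C=\min_{K_C}\Theta_C .
\]
The reduced feasible set is $\prod_CK_C$, and the minimum of $p_{\gamma^*}$ on it is $0$. Hence
\begin{equation}\label{eq:decomp}
p_{\gamma^*}=\sum_C(\Theta_C-m_C).
\end{equation}

\subsection{The block-sparse relaxation and the tightness claim}

For a relaxation order $\omega\ge1$, let $\qmod_\omega(g)$ be the set of sums $\sigma_0+\sum_\ell\sigma_\ell g_\ell$ with SOS polynomials $\sigma_0,\sigma_\ell$. Let $\ideal_\omega(h)$ be the set of sums $\sum_r\tau_rh_r$ with arbitrary polynomials $\tau_r$. In both cases every summand must have degree at most $2\omega$. The block-sparse bound is
\[
\gamma_{\mathrm{sp}}^{(\omega)}
=\inf\Bigl\{\gamma\Bigm| p_\gamma\in\sum_C\bigl(\qmod_\omega(g_C)+\ideal_\omega(h_C)\bigr)\Bigr\},
\]
where the multipliers of block $C$ are polynomials in $\zeta_C$. Every certified $\gamma$ satisfies $\gamma\ge\gamma^*$.

For an edge $e=\{i,j\}$, the shared coordinates are $S_e=S_i\cap S_j$, and the private coordinates of $h\in e$ are $P_h=S_h\setminus S_e$. The edge has \emph{rank one} if $W_{i,S_e}$ and $W_{j,S_e}$ are parallel. It is \emph{regular} if, for each $h\in e$ and each fixed $u_{S_e}$ in its box, $v_h$ takes both positive and negative values as $u_{P_h}$ ranges over its box. The \emph{reduced-objective condition} on $e$ requires $\delta_{S_e}^\top$ to be a multiple of $W_{i,S_e}$, and $\delta_{P_h}^\top$ to be a multiple of $W_{h,P_h}$ for $h=i,j$.

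\begin{claim}[stated as Theorem~5.13 in \cite{AKY2}]\label{claim}
Suppose that
\begin{enumerate}[label=\textbf{(M\arabic*)},leftmargin=14mm]
\item every isolated vertex is a one-unit problem over an interval, an ellipsoid, or a box (cases (A1)--(A3) of \cite{AKY2});
\item $H$ is a matching;
\item every edge is regular and has rank one.
\end{enumerate}
If the reduced-objective condition holds on every edge, then $\gamma_{\mathrm{sp}}^{(2)}=\gamma^*$.
\end{claim}

\section{Failure of Tightness for a Regular Rank-One Edge}\label{sec:gap}

In this section, we disprove Claim~\ref{claim}. The idea is to evaluate a certificate on the graph of the network at inputs that violate exactly one box constraint.

\subsection{The instance}

Fix $0<\kappa<1$ and consider
\begin{equation}\label{eq:instance}
\max\{x_1+x_2\mid u\in[-1,1]^3,\ v_1=u_2+\kappa u_1,\ v_2=u_3-\kappa u_1,\ x=\relu(v)\}.
\end{equation}
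Every feasible point satisfies
\begin{equation}\label{eq:cuts}
1+\kappa u_1-x_1\ge0,\qquad 1-\kappa u_1-x_2\ge0,
\end{equation}
with equality when $u_2=u_3=1$. Thus $\gamma^*=2$.

Both units are undecided, and $H$ is a single edge. Hence (M1) is vacuous and (M2) holds. The edge has rank one because only $u_1$ is shared, and it is regular because $\kappa<1$. The reduced-objective condition holds because $\delta=0$.

\subsection{A positive gap at every order}

\begin{theorem}[counterexample]\label{thm:gap}
For problem \eqref{eq:instance}, $\gamma_{\mathrm{sp}}^{(\omega)}>\gamma^*$ for every $\omega\ge1$. In particular, Claim~\ref{claim} is false.
\end{theorem}

\begin{proof}
Suppose that $p_\gamma=2+\Delta-x_1-x_2$ has a certificate of order $\omega$, where $0\le\Delta\le1$. It suffices to bound $\Delta$ below by a positive number depending only on $\kappa$ and $\omega$. The constants $c_1,c_2,c_3$ below depend only on these two parameters.

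Let $\sigma$ be the SOS multiplier of the generator $1+u_1$. For $u\in\R^3$, define $v(u)$ as in \eqref{eq:instance} and put $z(u)=(u,v(u),\relu(v(u)))$. At $z(u)$, all equality generators vanish and all generators $x_j$, $x_j-v_j$ are nonnegative. Dropping the nonnegative terms of the certificate gives
\begin{equation}\label{eq:key}
(1+u_1)\,\sigma(z(u))\le p_\gamma(z(u))
\qquad\text{whenever } u_1\le1,\ |u_2|\le1,\ |u_3|\le1 .
\end{equation}
No lower bound on $u_1$ is needed here.

Let $\sigma_+(u)$ and $\sigma_-(u)$ be obtained from $\sigma$ by substituting $v=v(u)$ together with $x=(v_1,v_2)$ and $x=(0,v_2)$, respectively. These are nonnegative polynomials on $\R^3$ of degree at most $2\omega$, and they agree where $v_1=0$. Put
\[
u^\varepsilon=\Bigl(-\frac{1+\varepsilon}{\kappa},\,1,\,1\Bigr),\qquad
\psi(\varepsilon)=\sigma_-(u^\varepsilon),
\]
so that $v(u^\varepsilon)=(-\varepsilon,2+\varepsilon)$. We will twice use equivalence of norms: for polynomials of bounded degree, the maximum absolute value on a fixed compact set with nonempty interior bounds all coefficients, up to a constant factor.

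First, at $u=(t,1,1)$ with $0\le t\le1$, both units are active and $p_\gamma=\Delta$. By \eqref{eq:key}, the univariate polynomial $\sigma_+(t,1,1)$ lies in $[0,\Delta]$ for these $t$. Evaluating it at $t=-1/\kappa$ gives
\[
\psi(0)=\sigma_+(u^0)\le c_1\Delta .
\]

Second, the set $\{u\in[-1,1]^3\mid u_1\ge0,\ v_1(u)\le0\le v_2(u)\}$ has nonempty interior, and on it \eqref{eq:key} gives $0\le\sigma_-\le3$. Hence $|\psi''|\le c_2$ on $[-1,1]$. Since $\psi\ge0$, Taylor's formula yields
\[
\psi(\varepsilon)\le\psi(\varepsilon)+\psi(-\varepsilon)\le 2c_1\Delta+c_2\varepsilon^2
\qquad(0<\varepsilon\le1).
\]

Finally, apply \eqref{eq:key} at $u^\varepsilon$ with $0<\varepsilon\le1$. There $x=(0,2+\varepsilon)$, $p_\gamma=\Delta-\varepsilon$, and $1+u_1\ge-2/\kappa$. Therefore
\[
\varepsilon\le\Delta+\frac2\kappa\,\psi(\varepsilon)\le c_3(\Delta+\varepsilon^2)
\]
for some $c_3\ge1$. The choice $\varepsilon=1/(2c_3)$ gives $\Delta\ge1/(4c_3^2)$.
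\end{proof}

\begin{remark}[the step that fails]
Lemma~5.6 of \cite{AKY2} asserts an order-$2$ certificate for every affine inequality valid for one unit over a rectangle. Applied to the two inequalities \eqref{eq:cuts}, it would certify their sum $2-x_1-x_2$, which Theorem~\ref{thm:gap} rules out. That lemma is deduced from \cite{AKY1}. However, the single-neuron case of \cite{AKY1} has a scalar input, and the rectangular case has a diagonal weight matrix. Neither covers a unit that depends on two coordinates of a box.
\end{remark}

\section{Local Exactness with Activation Variables and the Corrected Theorem for Matching}\label{sec:main}

In this section, we keep the blocks and the order, and enlarge the encoding of the units. For each $j\in\Uset$ with $\alpha_j>0$, adjoin a variable $s_j$ to the block containing $j$, and set
\[
\widehat h_C=h_C\cup\{s_j^2-s_j,\ x_j-s_jv_j\mid j\in C,\ \alpha_j>0\},
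\qquad
\Q_C=\qmod_2(g_C)+\ideal_2(\widehat h_C).
\]
The multipliers in $\Q_C$ may depend on the new variables of block $C$. The corresponding bound is
\[
\widehat\gamma_{\mathrm{sp}}^{(2)}=\inf\Bigl\{\gamma\Bigm|p_\gamma\in\sum_C\Q_C\Bigr\}.
\]
Every feasible point satisfies the new equations if we take $s_j=1$ when $v_j>0$ and $s_j=0$ otherwise. Hence $\widehat\gamma_{\mathrm{sp}}^{(2)}\ge\gamma^*$.

The only external result we use is the affine form of Farkas' lemma \cite[Corollary~7.1h]{Schrijver}. If an affine function is nonnegative on a nonempty polyhedron $\{g_\ell\ge0,\ h_r=0\}$ with affine $g_\ell$ and $h_r$, then it equals $\lambda_0+\sum_\ell\lambda_\ell g_\ell+\sum_r\mu_rh_r$ for some constants $\lambda_0,\lambda_\ell\ge0$ and $\mu_r\in\R$.

\subsection{Certificates for at most one positive coefficient}

\begin{lemma}[one activation variable]\label{lem:one}
Let $C$ be a component, let $J\subseteq C$ contain at most one index $j$ with $\alpha_j>0$, and let $\ell$ be affine. If
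\[
f=\ell(u_{T_C})-\sum_{h\in J}\alpha_hx_h
\]
is nonnegative on $K_C$, then $f\in\Q_C$.
\end{lemma}

\begin{proof}
Let $q(\zeta_C)$ be any affine function that is nonnegative on $K_C$ and has a nonnegative coefficient on every $x_h$. Deleting the complementarity equations from the description of $K_C$ leaves a nonempty polyhedron. Lowering each $x_h$ to $\relu(v_h)$ moves a point of this polyhedron into $K_C$ without increasing $q$. So $q\ge0$ on the polyhedron. By Farkas' lemma, $\rho^2q\in\Q_C$ for every affine function $\rho$ of the block variables, with all terms of degree at most $3$.

If $\alpha_h\le0$ for all $h\in J$, take $q=f$ and $\rho=1$. Otherwise, let $j\in J$ have $\alpha_j>0$, and put
\[
q_0=f+\alpha_jx_j,\qquad q_1=f+\alpha_j(x_j-v_j).
\]
Both are at least $f$ on $K_C$, and $x_j$ cancels in both. Thus the previous paragraph applies to them. The identity
\begin{equation}\label{eq:identity}
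f=(1-s_j)^2q_0+s_j^2q_1-(q_0+q_1)(s_j^2-s_j)-\alpha_j(x_j-s_jv_j)
\end{equation}
now shows that $f\in\Q_C$. To verify it, note that its first three terms add up to $(1-s_j)q_0+s_jq_1=f+\alpha_j(x_j-s_jv_j)$.
\end{proof}

\subsection{Splitting an edge by chords}

In a matching, the only blocks that Lemma~\ref{lem:one} does not settle are edges with two positive coefficients. For such an edge $e=\{i,j\}$ we assume
\begin{equation}\label{eq:rank}
\dim\operatorname{span}\{W_{i,S_e}^\top,\ W_{j,S_e}^\top,\ \delta_{S_e}\}\le1 .
\end{equation}

\begin{lemma}[edge splitting]\label{lem:split}
Let $e=\{i,j\}$ be a component with $\alpha_i,\alpha_j>0$ that satisfies \eqref{eq:rank}. Then there are affine functions $\ell_0,\ell_i,\ell_j$ of $u_{T_e}$ such that
\[
\Theta_e-m_e=\ell_0+(\ell_i-\alpha_ix_i)+(\ell_j-\alpha_jx_j),
\]
and each of the three summands is nonnegative on $K_e$.
\end{lemma}

\begin{proof}
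By \eqref{eq:rank}, there is a linear form $t=r^\top u_{S_e}$ with $W_{h,S_e}u_{S_e}=\beta_ht$ for $h=i,j$ and $\delta_{S_e}^\top u_{S_e}=\mu t$. Let $I$ be its range on the box, a compact interval. If unused coordinates were added to $T_e$, count them in $P_i$. For $h=i,j$ and $t\in I$, minimize over the box of $u_{P_h}$ to define
\[
\varphi_h(t)=\min_{u_{P_h}}\bigl\{-\alpha_h\relu(W_{h,P_h}u_{P_h}+b_h+\beta_ht)-\delta_{P_h}^\top u_{P_h}\bigr\}.
\]
Since $P_i$, $P_j$, and $S_e$ are disjoint,
\begin{equation}\label{eq:value}
m_e=\min_{t\in I}\{\varphi_i(t)+\varphi_j(t)-\mu t\}.
\end{equation}

Each $\varphi_h$ is concave, being a minimum of concave functions of $t$. Let $L_h$ be an affine function that agrees with $\varphi_h$ at the endpoints of $I$. Then $\varphi_h\ge L_h$ on $I$. Put
\[
\ell_h=-\delta_{P_h}^\top u_{P_h}-L_h(t)\quad(h=i,j),\qquad
\ell_0=L_i(t)+L_j(t)-\mu t-m_e .
\]
The stated identity holds by construction. On $K_e$ we have $\ell_h-\alpha_hx_h\ge\varphi_h(t)-L_h(t)\ge0$. The function $\ell_0$ is affine in $t$ and is nonnegative at the endpoints of $I$ by \eqref{eq:value}, so it is nonnegative on $I$.
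\end{proof}

\subsection{The corrected theorem for matching}

\begin{theorem}[order-$2$ tightness with activation variables]\label{thm:main}
Suppose that $H$ is a matching and that \eqref{eq:rank} holds for every edge $\{i,j\}$ with $\alpha_i,\alpha_j>0$. Then $p_{\gamma^*}\in\sum_C\Q_C$, and
\[
\widehat\gamma_{\mathrm{sp}}^{(2)}=\gamma^* .
\]
In particular, this holds under the hypotheses of Claim~\ref{claim}.
\end{theorem}

\begin{proof}
If a component $C$ has at most one positive coefficient, Lemma~\ref{lem:one} gives $\Theta_C-m_C\in\Q_C$. Otherwise $C$ is an edge with two positive coefficients, and we obtain the same membership by applying Lemma~\ref{lem:one} to the three summands in Lemma~\ref{lem:split}. By \eqref{eq:decomp}, $p_{\gamma^*}\in\sum_C\Q_C$. Together with $\widehat\gamma_{\mathrm{sp}}^{(2)}\ge\gamma^*$, this proves tightness. Finally, rank one and the reduced-objective condition imply \eqref{eq:rank}.
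\end{proof}

The proof uses neither (M1), nor edge regularity, nor the part of the reduced-objective condition that concerns private coordinates.

\begin{remark}[the original reduction to one unit]
In Lemma~\ref{lem:split}, the signs of $\alpha_i$ and $\alpha_j$ serve only to make $\varphi_h$ concave. Under the hypotheses of Claim~\ref{claim}, concavity holds for all signs. Indeed, up to a constant, $\varphi_h(t)$ is then the minimum of $-\alpha_h\relu(p+\beta_ht)-\mu_hp$, for some $\mu_h\in\R$, over the range $[\underline p,\bar p]$ of $p=W_{h,P_h}u_{P_h}+b_h$. By regularity, the breakpoint $-\beta_ht$ lies in this range for all $t\in I$. The minimum is attained at $\underline p$, $-\beta_ht$, or $\bar p$, and each of the three values is affine in $t$. Thus the chord argument also recovers the reduction in \cite{AKY2} from an edge to one-unit inequalities, which does not involve activation variables.
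\end{remark}

\section{Conclusion and Future Work}\label{sec:conclusion}

With the complementarity encoding alone, the block-sparse SOS hierarchy can have a gap at every order on a single regular rank-one edge, however weak the coupling $\kappa>0$. With at most two activation variables per block, order $2$ is tight under the hypotheses of \cite{AKY2} and under the weaker ones of Theorem~\ref{thm:main}.

We have not characterized the objectives for which the unmodified relaxation is tight. We also do not know whether condition \eqref{eq:rank} can be removed from Theorem~\ref{thm:main} while keeping order $2$.

\appendix
\section{A Concrete Example for Sections 3 and 4}\label{app}

We take $\kappa=\frac12$ in \eqref{eq:instance}. These are the weights of the edge block in \cite[Appendix~A]{AKY2}. The computation reported there concerns a different objective and is not contradicted here.

\subsection{An explicit gap at order \texorpdfstring{$2$}{2}}

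Suppose that $p_\gamma=2+\Delta-x_1-x_2$ has an order-$2$ certificate without activation variables. The multiplier $\sigma$ of $1+u_1$ is then a sum of squares of affine functions. Inequality \eqref{eq:key} applies at the following five points $z_k=z(u)$.
\[
\begin{array}{ccccc}
\toprule
k & u & x & 1+u_1 & p_\gamma\\
\midrule
0 & (-21/10,\,1,\,1) & (0,\,41/20) & -11/10 & \Delta-1/20\\
1 & (1,\,1,\,1) & (3/2,\,1/2) & 2 & \Delta\\
2 & (0,\,1,\,1) & (1,\,1) & 1 & \Delta\\
3 & (0,\,0,\,1) & (0,\,1) & 1 & 1+\Delta\\
4 & (0,\,-1,\,1) & (0,\,1) & 1 & 1+\Delta\\
\bottomrule
\end{array}
\]
They satisfy $20z_0=-42z_1+63z_2-2z_3+z_4$, and the coefficients on the right sum to $20$. The values $f_k=f(z_k)$ of any affine function $f$ therefore obey the same relation. By the Cauchy--Schwarz inequality,
\[
400f_0^2\le\Bigl(\frac25+\frac35+2+1\Bigr)\bigl(4410f_1^2+6615f_2^2+2f_3^2+f_4^2\bigr).
\]
Summing over the squares in $\sigma$ and using \eqref{eq:key} for $k=1,\dots,4$, we get
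\[
100\,\sigma(z_0)\le2205\Delta+6615\Delta+3(1+\Delta)=3+8823\Delta .
\]
For $k=0$, inequality \eqref{eq:key} reads $50-1000\Delta\le1100\,\sigma(z_0)$. Hence $50-1000\Delta\le33+97053\Delta$, and
\[
\gamma_{\mathrm{sp}}^{(2)}\ \ge\ 2+\frac{17}{98053}\ >\ 2=\gamma^* .
\]

\subsection{An exact certificate with activation variables}

Apply \eqref{eq:identity} to the two inequalities \eqref{eq:cuts} and add the results. Modulo $\ideal_2(\widehat h_e)$, this gives
\begin{align*}
2-x_1-x_2\equiv{}&(1-s_1)^2\bigl(1+\tfrac12u_1\bigr)+s_1^2(1-u_2)\\
&+(1-s_2)^2\bigl(1-\tfrac12u_1\bigr)+s_2^2(1-u_3).
\end{align*}
Since $1\pm\frac12u_1=\frac12+\frac12(1\pm u_1)$, the right-hand side lies in $\qmod_2(g_e)$. Thus $\widehat\gamma_{\mathrm{sp}}^{(2)}=2=\gamma^*$.

\end{document}
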